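\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\Stoch}{\mathbf{Stoch}}
\newcommand{\Fin}{\mathbf{FinStoch}}

\title{Causal Abstractions under Confounding, Categorically Classified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{ED} identifies interventionally consistent abstractions of causal Bayesian networks with deterministic natural transformations. This identification needs conditions on the clustering \citep{LT}. In particular, a single transformation cannot remove a confounder. We prove a version that allows confounding, with a zigzag of transformations in place of a single one. It holds in every Markov category whenever the latent projections of both models are chain graphs. For $n$ visible variables, consistency is then equivalent to at most $3n$ equations, and also to a zigzag of length six. Length four suffices if the high-level model has no latent nodes, and four is optimal. For finite models we find exactly the pairs of graphs on which consistency guarantees a zigzag: the low-level projection must be a chain graph, and the high-level projection must have no directed edge inside a district. For finite models on arbitrary graphs, we give a computable complete invariant that decides whether a zigzag exists.
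\end{abstract}

\section{INTRODUCTION}

This paper determines how much of causal abstraction is captured by natural transformations. A high-level model is \emph{consistent} with a low-level model if coarsening commutes with interventions \citep{Rub,BH}. \citet{ED} propose a structural counterpart: merge nodes, delete nodes that are not confounders, and then apply a deterministic natural transformation. Their Theorem~3.1 asserts that the two notions agree for causal Bayesian networks. The structural notion does imply consistency. The converse fails, because a confounder cannot be deleted even when its effects cancel (Example~\ref{ex:cancel}).

We recover the equivalence without adding a new kind of arrow. We only allow the existing arrows to be traversed in both directions, so that a model may be refined before it is abstracted. Theorem~\ref{thm:main} shows that such zigzags capture consistency whenever the latent projections are chain graphs. Confounded sets of variables may be arbitrarily large, both levels may have latent nodes, and the Markov category is arbitrary. No faithfulness or positivity is assumed. The length of the zigzag does not depend on the size of the models.

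For finite models we also settle what happens on all other graphs. Theorem~\ref{thm:invariant} classifies the connected components of the category of abstractions by a reduced kernel, which is computed as a least fixed point. Theorem~\ref{thm:boundary} characterizes the pairs of graphs on which consistency guarantees a zigzag. If the high-level model has no latent nodes, as in the theorem of \citet{ED}, the chain graph condition is exactly the right one. On every other low-level graph, some consistent abstraction is not reached by a zigzag of any length.

The closest earlier result is due to \citet{LT}. They show that the definition of \citet{ED}, after a correction, describes a special class of consistent abstractions, which they call mechanism-level. Their Theorem~51 characterizes this class by conditions on the partition of the low-level variables. Our results address the consistent abstractions outside that class. The proofs use the district factorization of \citet{TP} and, for finite models, the sliding argument for stochastic combs \citep{DFR,HL,SS}. Section~\ref{sec:prior} explains what is taken from these works.

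\section{MARKOV CATEGORIES AND MODELS WITH LATENT NODES}

We first fix the categorical and graphical language, following \citet{Fritz} and \citet{JKZ}.

\begin{definition}
A \textbf{Markov category} is a symmetric monoidal category with terminal unit $I$ in which each object has a commutative comonoid structure, copying and discarding, compatible with $\otimes$. A morphism is \textbf{deterministic} if it commutes with copying. We call $\alpha$ \textbf{onto} if $\alpha\otimes\id_Z$ is an epimorphism for every object $Z$.
\end{definition}

The main examples are $\Stoch$ (measurable spaces and Markov kernels) and $\Fin$ (finite sets and stochastic matrices). In both, surjective measurable maps are deterministic and onto. In $\Fin$ there are no other such morphisms. Composites and tensor products of onto morphisms are onto. We suppress reorderings of tensor factors and write $X_S=\bigotimes_{u\in S}X_u$, and likewise for morphisms.

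We repeatedly \emph{pull deterministic maps through a diagram}. Suppose two string diagrams have the same shape, and deterministic maps on the wires intertwine each box of the first with the corresponding box of the second. Then they intertwine the two diagrams, because they also commute with copying, discarding and swapping.

\begin{definition}
A \textbf{causal model} $F$ over a finite DAG $L$ consists of an object $X_u$ and a mechanism $f_u:X_{\pa(u)}\to X_u$ for every node $u$. Equivalently, it is a Markov functor out of the free Markov category $\mathrm{Free}_L$ on these boxes. For disjoint node sets $A,B$, the morphism $p^F(B\mid\Do(A)):X_A\to X_B$ takes the values of $A$ as inputs, runs the other mechanisms once each in topological order, and discards all values outside $B$.
\end{definition}

Throughout, $V$ is a fixed set of $n\geq1$ \textbf{visible} nodes, and $(Y_i)_{i\in V}$ are fixed objects of high-level values.

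\begin{definition}\label{def:consistent}
A \textbf{model} is a causal model whose DAG contains $V$, together with deterministic onto \textbf{readouts} $\tau_i:X_i\to Y_i$ for $i\in V$. Its other nodes are \textbf{latent}. A \textbf{high-level model} is a model whose readouts are identities. A \textbf{finite} model is a model in $\Fin$.

For $S\subseteq V$, put $Q^F_S=p^F(S\mid\Do(V\setminus S))$. A high-level model $G$ is \textbf{consistent} with $F$ if, for all $S\subseteq V$,
\begin{equation}\label{eq:cons}
\tau_S\circ Q^F_S=Q^G_S\circ\tau_{V\setminus S}.
\end{equation}
\end{definition}

Marginalizing \eqref{eq:cons} gives the same equation for every $p(B\mid\Do(A))$ with disjoint $A,B\subseteq V$. For $G$ without latent nodes, this is Definition~3.3 of \citet{ED}, read for sets of nodes. We have taken each low-level cluster to be merged into one visible node. The remark after Theorem~\ref{thm:main} treats unmerged clusters.

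Every $X_u$ has a state, namely $p^F(u)$, and hence so does every $Y_i$. A morphism \emph{ignores} an input if it factors through discarding that input. Equivalently, it is unchanged when the input is discarded and replaced by a fixed state. These replacements commute. So a morphism that ignores several inputs separately factors uniquely through discarding all of them, and we identify it with this factor.

\begin{definition}
A node \textbf{feeds} a visible node $j$ if it has a directed path to $j$ whose interior nodes are latent. The \textbf{latent projection} of $L$ has node set $V$. For distinct $i,j$, it has an edge $i\to j$ if $i$ feeds $j$, and an edge $i\leftrightarrow j$ if some latent node feeds both.

The \textbf{districts} of $L$ are the connected components under bidirected edges. For a district $D$, let $\pa^L(D)$ be the set of visible nodes that feed a node of $D$. The projection is a \textbf{chain graph} if its districts can be ordered so that every directed edge goes to a strictly later district.
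\end{definition}

The projection fails to be a chain graph exactly when it has a \emph{partially directed cycle}. This consists of distinct nodes $0,\dots,m-1$, with $m\geq2$, and edges $j\to j+1$ or $j\leftrightarrow j+1$ modulo $m$, at least one of them directed. To find one, take a shortest directed cycle or loop of districts and join its edges by bidirected paths. A DAG without latent nodes is its own projection and is always a chain graph.

\section{Categorically Classifying Causal Abstractions}

We now define zigzags and compare them with consistency.

\subsection{Zigzags of deterministic natural transformations}

The two graph operations of \citet[Definition~3.2]{ED} act on models as follows.
\begin{itemize}
\item A latent node with at most one child may be \textbf{deleted}. The child, if there is one, inherits its parents and runs its mechanism internally.
\item Two latent nodes may be \textbf{merged} if contracting them leaves a DAG. The new node runs both mechanisms and outputs both values. Each child reads the values it read before.
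\end{itemize}
Latent nodes that are consecutive in a topological order can always be merged. A sequence of operations leading from $L$ to $L'$ gives a functor $\iota:\mathrm{Free}_{L'}\to\mathrm{Free}_L$, and the resulting model is $F\iota$.

\begin{definition}\label{def:arrow}
An \textbf{abstraction} $F\to F'$ consists of a sequence $\iota$ of deletions and merges leading to the DAG of $F'$, up to renaming latent nodes, and a deterministic natural transformation $\alpha:F\iota\Rightarrow F'$. Thus the components $\alpha_u$ are deterministic, and
\[
\alpha_u\circ f_u=f'_u\circ\alpha_{\pa(u)}
\]
for each mechanism $f_u$ of $F\iota$. For visible $i$, we require $\alpha_i$ to be onto and $\tau'_i\circ\alpha_i=\tau_i$.

A \textbf{zigzag} of length $\ell$ is a path of $\ell$ abstractions, each pointing in either direction. Two models are \textbf{connected} if a zigzag joins them.
\end{definition}

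These are the arrows of \citet{ED} that respect the visible nodes and their readouts. They compose: pulling $\alpha$ through shows that a deletion or merge performed after $\alpha$ can also be performed before it.

Besides the morphisms $Q^F_S$, we need two other experiments on a model.

\begin{definition}
The \textbf{split kernel} $K_F:X_V\to X_V$ runs all mechanisms of $F$ and outputs the value $v_i$ produced at each visible node $i$, but gives the children of $i$ the input $x_i$ in place of $v_i$.

For $a\in V$, the \textbf{exchange state} $\Sigma^F_a:I\to X_V\otimes X_V$ runs two copies of $F$ and outputs the visible values of both. In each copy, the children of $a$ receive the value produced at $a$ in the other copy.
\end{definition}

The exchange diagram is acyclic, since both copies can be run together in one topological order.

\begin{proposition}\label{prop:sound}
Deletions and merges leave $Q^F_S$, $K_F$ and $\Sigma^F_a$ unchanged. If $F$ is connected to a high-level model $G$, then $G$ is consistent with $F$, and
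\begin{equation}\label{eq:obstructions}
\tau_V\circ K_F=K_G\circ\tau_V,
\qquad
(\tau_V\otimes\tau_V)\circ\Sigma^F_a=\Sigma^G_a\quad(a\in V).
\end{equation}
\end{proposition}

\begin{proof}
In each diagram, a deletion or merge either regroups boxes or removes a box whose output is discarded. This proves the first claim. For an abstraction $F\to F'$, pulling $\alpha$ through the diagrams now gives
\[
\alpha_SQ^F_S=Q^{F'}_S\alpha_{V\setminus S},\qquad
\alpha_VK_F=K_{F'}\alpha_V,\qquad
(\alpha_V\otimes\alpha_V)\Sigma^F_a=\Sigma^{F'}_a.
\]
Hence each equation in \eqref{eq:cons} and \eqref{eq:obstructions} for $F$ is the corresponding equation for $F'$, precomposed with an epimorphism. It therefore holds for $F$ if and only if it holds for $F'$. All these equations hold for $G$ itself, so they hold along the zigzag.
\end{proof}

A single arrow is not enough for the converse.

\begin{example}\label{ex:cancel}
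Let $L$ be $1\leftarrow U\to2$, with $U$ latent, binary visible nodes and identity readouts. Let $U=(\theta_1,\theta_2)$ be uniform on
\[
\{(0,\tfrac12),\ (1,\tfrac12),\ (\tfrac12,0),\ (\tfrac12,1)\},
\]
and let node $i$ equal $1$ with probability $\theta_i$. Then $\mathbb E\theta_i=\frac12$ and $\mathbb E\theta_1\theta_2=\frac14$. So the edgeless model $G$ of two fair bits is consistent with this model $F$. There is no abstraction $F\to G$, because $U$ cannot be deleted. Both mechanisms depend on $U$, so removing unused edges would not help.
\end{example}

\begin{proposition}\label{prop:lower}
In $\Fin$, the models of Example~\ref{ex:cancel} are not joined by a zigzag of length at most three.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Completeness on chain graphs}

For any model $F$, define $F^\sharp$ by inserting a latent node $i^\sharp$ before each visible node $i$. The node $i^\sharp$ takes over the parents and mechanism of $i$, and $i$ copies its value. Deleting the new nodes gives an abstraction $F^\sharp\to F$.

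\begin{proposition}\label{prop:normal}
Let $F$ be a model over a DAG $L$ whose latent projection is a chain graph. Deletions and merges turn $F^\sharp$ into the following model $N(F)$. It has one latent node $W_D$ for each district $D$, with object $X_D$, parents $\pa^L(D)$ and mechanism $Q^F_D$. Each $i\in D$ has the single parent $W_D$ and projects to its own coordinate. Consequently:
\begin{enumerate}
\item[(i)] For $C\subseteq D$, the morphism $Q^F_C$ is a marginal of $Q^F_D$ and ignores all inputs outside $\pa^L(D)$.
\item[(ii)] For $S\subseteq V$, the morphism $Q^F_S$ is obtained by wiring together the boxes $Q^F_{S\cap D}$ in district order.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:normal}.
\end{proof}

Given DAGs $L$ and $H$, a \textbf{cell} is a nonempty intersection of a district of $L$ with a district of $H$. There are at most $n$ cells. The main result assumes no relation between the two graphs.

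\begin{theorem}\label{thm:main}
In any Markov category, let $F$ be a model over $L$ and $G$ a high-level model over $H$. Suppose both latent projections are chain graphs. The following are equivalent:
\begin{enumerate}
\item[(a)] $G$ is consistent with $F$.
\item[(b)] Equation \eqref{eq:cons} holds whenever $S$ is a district of $L$, a district of $H$, or a cell.
\item[(c)] $F$ and $G$ are connected.
\end{enumerate}
When they hold, a zigzag of length six exists. If $H$ has no latent nodes, a zigzag of length four exists, and four cannot in general be replaced by three.
\end{theorem}

\begin{proof}
\textbf{\textit{Sufficiency of a zigzag}}: Proposition~\ref{prop:sound} gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate.

\textbf{\textit{Necessity of a zigzag}}: Assume (b). Throughout, $D$ denotes a district of $L$ and $E$ a district of $H$. We show that, after the readout, the district mechanisms of both models split into the same factors.

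\emph{Step 1: the cells.} Let $C=D\cap E$ be a cell and put $k_C=Q^G_C$. Fix $j\notin C\cup\pa^L(D)$. By \eqref{eq:cons} and Proposition~\ref{prop:normal}(i), the morphism $k_C\tau=\tau_CQ^F_C$ ignores input $j$. Let $\varepsilon$ replace this input by a state $s$ of $X_j$, and let $\varepsilon'$ replace the corresponding high-level input by $\tau_js$. Then
\[
k_C\,\varepsilon'\,\tau=k_C\,\tau\,\varepsilon=k_C\,\tau.
\]
Since $\tau$ is onto, $k_C$ ignores input $j$. By Proposition~\ref{prop:normal}(i) for $G$, it also ignores the inputs outside $\pa^H(E)$. Thus
\begin{equation}\label{eq:cell}
k_C:Y_{\pa^L(D)\cap\pa^H(E)}\to Y_C.
\end{equation}
In particular, $k_C$ reads no node of $D\cup E$.

\emph{Step 2: the districts.} Write $\prod k_C$ for boxes run side by side on copies of a common input. We claim that
\begin{equation}\label{eq:split}
Q^G_D=\prod_{\text{cells }C\subseteq D}k_C,
\qquad
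Q^G_E=\prod_{\text{cells }C\subseteq E}k_C.
\end{equation}
By Proposition~\ref{prop:normal}(ii) for $G$, the morphism $Q^G_D$ is wired from the boxes $k_C$ with $C\subseteq D$. None of them reads the output of another, which proves the first identity.

By Proposition~\ref{prop:normal}(ii) for $F$, the morphism $Q^F_E$ is wired from the boxes $Q^F_C$ with $C\subseteq E$. These may read each other's outputs. However, $\tau$ intertwines each $Q^F_C$ with $k_C$, and the latter boxes read no node of $E$. Using \eqref{eq:cons} for $E$ and pulling $\tau$ through, we obtain
\[
Q^G_E\,\tau_{V\setminus E}=\tau_E\,Q^F_E
=\Big(\prod_{C\subseteq E}k_C\Big)\tau_{V\setminus E}.
\]
Cancelling $\tau_{V\setminus E}$ proves the second identity.

\emph{Step 3: coarsening.} Let $N'$ be the high-level model with the DAG of $N(F)$ in which $W_D$ has object $Y_D$ and mechanism $\prod_{C\subseteq D}k_C$, and the visible mechanisms are projections. Take the components $\tau_D$ at $W_D$ and $\tau_i$ at $i$. Naturality at $W_D$ follows from \eqref{eq:cons} for $D$ and \eqref{eq:split}. Naturality at $i$ holds because $\tau_D$ acts coordinatewise. By Proposition~\ref{prop:normal}, we obtain an abstraction $F^\sharp\to N'$.

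\emph{Step 4: a common refinement.} Define a high-level model $R$ with one latent node $R_C$ per cell. Its mechanism is $k_C$, with the parents shown in \eqref{eq:cell}, and each $i\in C$ projects from $R_C$. To match the edge sets, add childless latent nodes with object $I$: a node $O^L_D$ with parents $\pa^L(D)$ for each $D$, and a node $O^H_E$ with parents $\pa^H(E)$ for each $E$.

Delete all $O^H_E$. For each $D$ in district order, list $O^L_D$, then the $R_C$ with $C\subseteq D$, and then the nodes of $D$. This is a topological order. So $R$ is acyclic, and for each $D$ the latent nodes just listed can be merged. The result is $N'$. Exchanging the roles of $L$ and $H$ gives $N(G)$, by \eqref{eq:split}. We have constructed
\[
F\longleftarrow F^\sharp\longrightarrow N'\longleftarrow R
\longrightarrow N(G)\longleftarrow G^\sharp\longrightarrow G.
\]
If $H$ has no latent nodes, then $N(G)=G^\sharp$, and the last three arrows can be replaced by one arrow $R\to G$. Optimality of four is Proposition~\ref{prop:lower}.
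\end{proof}

\begin{remark}
The construction extends to disjoint clusters of low-level nodes that have not yet been merged. Form the latent projection with clusters in place of visible nodes, omitting edges from a cluster to itself, and suppose it is a chain graph. Delete the unclustered nodes that feed no cluster, children first. List the remaining nodes district by district. Within a district, start with the unclustered nodes that feed several clusters. Then list, for each cluster, the block formed by that cluster and the unclustered nodes feeding it alone. Sorting each group topologically gives a topological order. Go through each block from last to first, merging its clustered nodes and deleting the others. This collapses the clusters without changing the projection or any $Q_S$, at the cost of one more arrow in the sense of \citet{ED}.
\end{remark}

\subsection{A complete invariant on arbitrary graphs}

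In this subsection all models, including those along a zigzag, are finite. The first step is that nothing about the latent structure matters beyond the split kernel.

\begin{proposition}\label{prop:kernel}
Two finite models with the same visible sets, readouts and split kernel are connected.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

It remains to find which visible values can be identified. Consider families $\rho=(\rho_i)_{i\in V}$ of equivalence relations with $\rho_i\subseteq\ker\tau_i$, where $\ker\tau_i$ relates the values with equal readout. Let $q_\rho$ be the coordinatewise quotient map. Define $\Phi(\rho)_i$ to relate $s,t\in X_i$ if $\tau_i(s)=\tau_i(t)$ and
\[
(q_\rho\circ K_F)(\,\cdot\mid s,x_{-i})=(q_\rho\circ K_F)(\,\cdot\mid t,x_{-i})
\quad\text{for all }x_{-i}\in X_{V\setminus\{i\}}.
\]
Thus two input values are identified when the outputs, seen modulo $\rho$, cannot tell them apart.

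The operator $\Phi$ is monotone. Start with $\rho^0$ equal to equality and put $\rho^{t+1}=\Phi(\rho^t)$. This sequence increases. After at most $\sum_i(|X_i|-|Y_i|)$ steps it reaches the least fixed point $\rho^*$.

\begin{definition}
The \textbf{reduction} of $F$ consists of the sets $\bar X_i=X_i/\rho^*_i$, the induced readouts $\bar\tau_i$, and the unique kernel $\bar K_F$ satisfying $\bar K_F\circ q_{\rho^*}=q_{\rho^*}\circ K_F$. Two reductions are \textbf{isomorphic} if there are bijections between their sets, one for each $i$, that commute with the readouts and kernels.
\end{definition}

The kernel $\bar K_F$ exists because $\rho^*=\Phi(\rho^*)$ and the inputs can be changed one coordinate at a time.

\begin{theorem}\label{thm:invariant}
Two finite models, over arbitrary DAGs, are connected if and only if their reductions are isomorphic. In particular, $F$ is connected to a high-level model $G$ if and only if
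\[
\tau_V\circ K_F=K_G\circ\tau_V
\qquad\text{and}\qquad
\rho^*_i=\ker\tau_i\ \text{ for all }i\in V.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:invariant}.
\end{proof}

The first condition makes $\ker\tau$ a fixed point of $\Phi$. The second requires it to be the least one. This is a real restriction, even for consistent models.

\begin{example}\label{ex:bow}
Take the edges $0\to1$ and $0\leftarrow U\to1$, and calculate in $\mathbb F_3$. The latent node $U$ draws a uniform $z_1$. Node $0$ draws a uniform $z_0$ and outputs $(z_0-z_1,z_0)$, and its readout keeps the first coordinate. Node $1$ outputs $z_1$ plus the second coordinate it receives from node $0$, and has the identity readout.

The edgeless model $G$ of two uniform variables is consistent with this model, and $\tau_VK_F=K_G\tau_V$. However, the full value produced at node $0$ reveals $z_1$. Together with the value of node $1$, it reveals the second coordinate of the input $x_0$. So $\rho^*$ is equality, and the two models are not connected.
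\end{example}

\subsection{The exact graphical boundary}

The obstruction of Example~\ref{ex:bow} can be placed on any partially directed cycle. There is a second obstruction on the high-level side, and there are no others.

\begin{theorem}\label{thm:boundary}
For DAGs $L$ and $H$ with visible nodes $V$, the following are equivalent:
\begin{enumerate}
\item[(a)] For all finite sets $Y_i$, every finite high-level model over $H$ that is consistent with a finite model over $L$ is connected to it in $\Fin$.
\item[(b)] The latent projection of $L$ is a chain graph, and the latent projection of $H$ has no directed edge with both ends in one district.
\end{enumerate}
If (b) fails, there is a consistent pair of finite models that is not connected even in $\Stoch$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:boundary}.
\end{proof}

\section{Relation to Prior Perspectives}\label{sec:prior}

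We compare the results with earlier work and identify the borrowed tools.

\subsection{Mechanism-level abstractions}

Suppose $H$ has no latent nodes and is the latent projection of $L$. Then every latent node of $L$ feeds at most one visible node, so all of them can be deleted in reverse topological order. The remaining mechanisms are the $Q^F_{\{i\}}$, and Theorem~\ref{thm:main}(b) is the list of naturality squares. In this case one arrow suffices, as asserted by \citet{ED}.

Deletions and merges never remove a bidirected edge of the projection. So as soon as $L$ has such an edge, no single arrow reaches a model without latent nodes. Theorem~\ref{thm:main} covers these models whenever the projection is a chain graph.

The distinction between consistency and mechanism-level abstraction is due to \citet{LT}. They also express consistency as naturality over a category generated by the intervention queries themselves. Our results decide when it can instead be derived from transformations of the mechanisms.

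\subsection{Cluster-DAGs and districts}

\citet{Anand} retain confounding between clusters as bidirected edges, and their conclusions hold for all parameter values. We fix the two models, so confounding may cancel or be lost under the readout. The factorization in Proposition~\ref{prop:normal}(ii) is a diagrammatic form of the one of \citet{TP}. The graphs in Theorem~\ref{thm:main} are those of the multivariate regression chains of \citet{CW}.

\subsection{Split nodes and interchange interventions}

The split kernel comes from the node-splitting construction of \citet{RR}. It is the data of the Observe\&Do scheme of \citet{AWS}, who note that ordinary interventions carry less information about the parameters. They classify graphs by the data they can realize, whereas we classify individual models up to zigzags, with lossy maps allowed. The exchange state is a mutual version of the interchange interventions of \citet{Geiger}.

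\subsection{Combs and bisimulation}

For a fixed time order, it is known that discrete stochastic processes with equal input--output behaviour are related by sliding morphisms along their memory. See \citet{DFR} for streams, and \citet{HL} and \citet{SS} for dilations and combs. Step~3 of Appendix~\ref{app:kernel} is this argument. We add its realization by abstractions of DAG models, the change of time order, and the treatment of lossy maps on visible nodes. The operator $\Phi$ resembles the one defining probabilistic bisimilarity \citep{LS}, but bisimilarity is a greatest fixed point.

The finiteness assumption in Proposition~\ref{prop:kernel} cannot simply be dropped, by an example of \citet{SS}. Let $U$ be uniform on $[0,1]$, let node $0$ copy $U$, and let node $1$ test whether $U$ equals the value received from node $0$. Replacing the test by the constant ``false'' preserves the split kernel but changes the observational distribution.

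\section{Conclusion}

On chain graphs, interventional consistency is equivalent to a short zigzag of deterministic natural transformations, in every Markov category. For finite models we have found all pairs of graphs on which consistency guarantees a zigzag, and a complete invariant on arbitrary graphs.

Three questions remain open. One is a complete invariant for continuous models outside the chain graph case. Another is whether connected finite models are always joined by a zigzag of bounded length. The third concerns clusterings that cannot be collapsed to single nodes of a DAG, which our classification does not cover.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{DEFERRED PROOFS}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
By composing arrows and inserting identities, a zigzag of length at most three takes one of the forms
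\[
F\to A\leftarrow B\to G
\qquad\text{or}\qquad
F\leftarrow B\to A\leftarrow G.
\]
In the second form, $G\to A$ is invertible. Indeed, $G$ has no latent nodes, and the visible components are surjections with a left inverse. So the second form gives a zigzag of the first form with $A=F$.

Consider the first form. No deletion or merge applies to $L$, so $A$ has DAG $L$. For any finite model over $L$, let $\theta_i(U)$ be the probability, given $U$, that the readout at $i$ equals $1$. A deterministic natural transformation $\alpha$ pushes the law of $U$ forward and satisfies $\theta'_i\circ\alpha_U=\theta_i$. It therefore preserves the joint law of $(\theta_1,\theta_2)$. Hence this law is the same in $F$, in $A$, and in the model $B\iota$ belonging to the arrow $B\to A$.

Count each node as its own ancestor. If $1$ and $2$ have a common ancestor, they still have one after a merge or deletion: a deleted common ancestor can be replaced by its only child. Since $B\to G$, the ancestor sets of $1$ and $2$ in $B$ are disjoint. The values on these two sets are therefore independent.

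The node $U$ of $B\iota$ is a tuple of nodes of $B$, say those in a set $T$. Its law is $p^B(T)$, and the mechanism of $i$ is $p^B(i\mid\Do(T))$. This mechanism depends only on the nodes of $T$ that are ancestors of $i$. So $\theta_1$ and $\theta_2$ are independent in $B\iota$. In $F$, each vanishes with probability $\frac14$, but they never vanish together. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:normal}}\label{app:normal}

\begin{proof}
The latent nodes that feed no visible node have no visible descendants. Delete them, children first. Every other latent node of $L$ feeds nodes of exactly one district, and we assign it to that district.

For each $D$ in district order, list the latent nodes assigned to $D$ in topological order, then the nodes $i^\sharp$ with $i\in D$, and then the nodes of $D$. A latent parent of a node in the first two groups is assigned to $D$. A visible parent of such a node lies in $\pa^L(D)$, and so belongs to an earlier district. The list is therefore a topological order.

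Merge the consecutive nodes $i^\sharp$, $i\in D$, into $W_D$. Then delete the latent nodes assigned to $D$ in reverse order. Each has the single child $W_D$ when its turn comes. At the end, the parents of $W_D$ are $\pa^L(D)$, and each $i\in D$ projects from $W_D$. Since $\pa^L(D)\cap D=\emptyset$, the mechanism of $W_D$ is the morphism $Q_D$ of the new model. By Proposition~\ref{prop:sound}, it equals $Q^F_D$.

By the same proposition, we may compute $Q^F_S$ in $N(F)$. Intervening on $V\setminus S$ discards the outputs of $W_D$ in $D\setminus S$. What remains is one box for each district meeting $S$, namely the marginal of $Q^F_D$ on $S\cap D$. Taking $S\subseteq D$ gives (i), and general $S$ then gives (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}\label{app:kernel}

\begin{proof}
Let $K$ be the common split kernel. Call an order on $V$ \emph{compatible} with a model if it extends to a topological order of its DAG. If $1,\dots,n$ is compatible with $F$, the marginal of $K$ on $v_{\leq k}$ depends only on $x_{<k}$. Write it as $K_k(v_{\leq k}\mid x_{<k})$, with $K_0=1$. Steps 1--3 connect $F$ to a model that depends only on $K$, the readouts and this order. Step~4 removes the dependence on the order. All visible components below are identities, so the split kernel is always $K$.

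\emph{Step 1: passing to a comb.} A \emph{comb} is a list of kernels
\[
c_k:Z_{k-1}\times X_{k-1}\to X_k\times Z_k\qquad(1\leq k\leq n),
\]
where $Z_0$, $X_0$ and $Z_n$ are singletons. We view it as a model with latent nodes $T_k$ taking values in $X_k\times Z_k$. The node $T_1$ has no parents. For $k\geq2$, the parents of $T_k$ are $T_{k-1}$ and the visible node $k-1$. It applies $c_k$ to the $Z_{k-1}$-coordinate of the former and the value of the latter. The visible node $k$ projects from $T_k$.

Extend $1,\dots,n$ to a topological order, and delete the latent nodes after $n$, last first. Pass to $F^\sharp$, placing $k^\sharp$ just before $k$. Give a latent node \emph{level} $k$ if the next visible node is $k$.

An edge into a latent node of level $k$ starts at a latent node of level $l$, or at the visible node $l-1$, for some $l\leq k$. If $l<k$, subdivide it by a chain of new latent nodes of levels $l,\dots,k-1$, each copying its parent. Also add latent nodes $O_1,\dots,O_n$ with one-point value sets, where $O_k$ has level $k$ and, for $k\geq2$, parents $O_{k-1}$ and $k-1$. All the new nodes can be deleted again, so the enlarged model is connected to $F$.

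The enlarged model has a topological order consisting of level $1$, node $1$, level $2$, node $2$, and so on. Merge each level $k$ into a node $T_k$. It has the parents required of a comb. Its value set is $X_k\times Z_k$, where $X_k$ belongs to $k^\sharp$ and is read only by $k$. Finally project away $Z_n$, which is a deterministic natural transformation. The result is a comb.

\emph{Step 2: sliding.} Let $k<n$, and let $g:Z_{k-1}\times X_{k-1}\to X_k\times Z'$ and $e:Z'\to Z_k$ be kernels. We claim that the combs
\[
(\dots,\ (\id\otimes e)\circ g,\ c_{k+1},\ \dots)
\qquad\text{and}\qquad
(\dots,\ g,\ c_{k+1}\circ(e\otimes\id),\ \dots)
\]
are connected. Consider the model in which $T_k$ runs $g$ and has two latent children $A$ and $B$. The node $A$ projects to $X_k$, and $k$ copies $A$. The node $B$ applies $e$ to the $Z'$-coordinate, and $T_{k+1}$ applies $c_{k+1}$ to $B$ and $k$. Merging $A$ with $B$ and then deleting $T_k$ gives the first comb. Deleting $A$ and $B$ gives the second.

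\emph{Step 3: the canonical comb.} Let $P_k$ be the set of histories $h=(v_{\leq k},x_{<k})$ with $K_k(v_{\leq k}\mid x_{<k})>0$, and let $P_0$ be a singleton. Define $p_k:P_{k-1}\times X_{k-1}\to X_k\times P_k$ to draw $v_k$ with probability $K_k/K_{k-1}$ and to output it together with the extended history. This is a kernel because $\sum_{v_k}K_k=K_{k-1}$.

For the comb of Step~1, let $\mu_k(v_{\leq k},z\mid x_{<k})$ be the probability that $c_1,\dots,c_k$ produce the outputs $v_{\leq k}$ and the memory $z\in Z_k$. Then $\sum_z\mu_k=K_k$, so $e_k(z\mid h)=\mu_k/K_k$ defines a kernel $e_k:P_k\to Z_k$. With $e_0=\id$, we have
\[
(\id\otimes e_k)\circ p_k=c_k\circ(e_{k-1}\otimes\id),
\]
since both sides give $(v_k,z)$ the probability $\mu_k/K_{k-1}$. Apply Step~2 to $e_1,\dots,e_{n-1}$ in turn. This leads to the comb
\[
(p_1,\dots,p_{n-1},(\id\otimes e_n)\circ p_n).
\]
Here $e_n$ is discarding, so this comb depends only on $K$ and the order. Hence two models with kernel $K$ and a common compatible order are connected.

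\emph{Step 4: changing the order.} Let $\sigma$ be compatible with $F$, and $\sigma'$ with the other model $F'$. Suppose they agree in all positions after $k$, which holds trivially for $k=n$. Let $S$ be their common set of first $k$ nodes, and let $a$ be the $k$th node of $\sigma$. The marginal of $K$ on $S$ does not depend on $x_a$.

Define a model $F''$ in which each visible $i$ copies a latent node $i^\sharp$. The parents of $i^\sharp$ are the nodes $j^\sharp$ and $j$ for all $j$ before $i$ in $\sigma'$, except that the visible node $a$ is omitted when $i\in S$. Its mechanism is the conditional law, under $K(\cdot\mid x)$, of $v_i$ given the earlier $v_j$. It reads $v_j$ from $j^\sharp$ and $x_j$ from $j$, and it is uniform when the conditioning event has probability zero.

This mechanism needs only the listed parents. It depends only on earlier inputs because $\sigma'$ is compatible with $F'$. For $i\in S$ it is computed from the marginal on $S$, so it does not depend on $x_a$. The chain rule gives $K_{F''}=K$.

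The order $\sigma'$ is compatible with $F''$, so $F'$ and $F''$ are connected. The order obtained by moving $a$ to position $k$ is also compatible with $F''$: leave $a^\sharp$ in place, and note that $a$ has no child $i^\sharp$ with $i\in S$. This order agrees with $\sigma$ after position $k-1$. Downward induction on $k$ connects $F'$ to a model compatible with $\sigma$, and hence to $F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:invariant}}\label{app:invariant}

\begin{proof}
\textbf{\textit{Sufficiency}}: We connect $F$ to a model whose visible sets, readouts and split kernel are its reduction. Since $\rho^t\subseteq\Phi(\rho^t)$, there is a unique kernel $K^t$ on the sets $X_i/\rho^t_i$ with $K^tq_{\rho^t}=q_{\rho^t}K_F$. Let $r_i:X_i/\rho^t_i\to X_i/\rho^{t+1}_i$ be the quotient maps, and choose sections $s_i$. By the definition of $\rho^{t+1}$, the distribution $K^t(\cdot\mid x)$ depends only on $r(x)$. Therefore
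\[
K^t\circ s\circ r=K^t,\qquad r\circ K^t\circ s=K^{t+1}.
\]

Suppose $F$ is connected to a model $A$ with split kernel $K^t$ and the induced readouts. Form $A_1$ from $A$ by making each mechanism apply $s_ir_i$ to every visible parent $i$ before reading it. Its split kernel is $K^tsr=K^t$. By Proposition~\ref{prop:kernel}, $A_1$ is connected to $A$.

Form $A_2$ from $A$ by changing the visible sets to $X_i/\rho^{t+1}_i$, making each mechanism apply $s_i$ to every visible parent $i$, and following the mechanism of each visible $i$ by $r_i$. The maps $r_i$ on visible nodes and the identities on latent nodes form an abstraction $A_1\to A_2$. The split kernel of $A_2$ is $rK^ts=K^{t+1}$. Induction on $t$ gives the required model.

If $F$ and $F'$ have isomorphic reductions, do this for both. Relabel the visible values of one resulting model by the isomorphism, and apply Proposition~\ref{prop:kernel}.

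\textbf{\textit{Necessity}}: Deletions and merges preserve the split kernel. So it suffices to treat a deterministic natural transformation $\alpha:F\Rightarrow F'$ over a common DAG, with surjective visible components respecting the readouts. Fix a topological order, and number the visible nodes accordingly.

We claim that, under $K_F(\cdot\mid x)$, the joint law of
\begin{equation}\label{eq:hybrid}
(v_1,\dots,v_k,\ \alpha_{k+1}(v_{k+1}),\dots,\alpha_n(v_n))
\end{equation}
depends on $x_k$ only through $\alpha_k(x_k)$. The nodes up to and including $k$, latent or visible, do not read $x_k$. Condition on their values. By naturality, the $\alpha$-images of all later values are then generated by the mechanisms of $F'$, applied to the $\alpha$-images of the earlier values and of the inputs. This proves the claim.

Next we show $\ker\alpha_k\subseteq\rho^*_k$ by downward induction on $k$. If this holds for all $j>k$, then $q_{\rho^*}(v)$ is a function of \eqref{eq:hybrid}. Also $\ker\alpha_k\subseteq\ker\tau_k$. The claim therefore gives $\ker\alpha_k\subseteq\Phi(\rho^*)_k=\rho^*_k$.

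Write $\alpha^{-1}$ for the pullback of a family of relations, and mark the data of $F'$ by primes. We have just shown that $\rho^*=\alpha^{-1}\pi$ for some family $\pi\subseteq\ker\tau'$. Since $\alpha_VK_F=K_{F'}\alpha_V$ and the $\alpha_i$ are surjective,
\[
\Phi(\alpha^{-1}\eta)=\alpha^{-1}\Phi'(\eta)
\qquad\text{for every family }\eta\subseteq\ker\tau'.
\]
So $\pi$ is a fixed point of $\Phi'$, which gives $(\rho')^*\subseteq\pi$. Likewise $\alpha^{-1}(\rho')^*$ is a fixed point of $\Phi$, so it contains $\rho^*$. Hence $\rho^*=\alpha^{-1}(\rho')^*$, and $\alpha$ induces an isomorphism of reductions.

Finally, a high-level model $G$ has identity readouts, so its reduction consists of the sets $Y_i$ and the kernel $K_G$. An isomorphism onto it must be $\bar\tau$. This map is bijective exactly when $\rho^*=\ker\tau$, and it commutes with the kernels exactly when $\tau_VK_F=K_G\tau_V$.
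\end{proof}

\subsection{Proof of Theorem~\ref{thm:boundary}}\label{app:boundary}

\begin{proof}
We first record two formulas for any finite model $G$ over $H$. The split kernel is the product of all mechanisms, with visible parents evaluated at $x$, summed over the latent values. Latent nodes that feed no visible node sum out. Every other latent node feeds exactly one district, so the sum splits as
\begin{equation}\label{eq:product}
K_G(v\mid x)=\prod_EK_E(v_E\mid x_{\pa^H(E)})
\end{equation}
for kernels $K_E$ indexed by the districts. Each $v_i$ occurs only in its own mechanism, so also
\begin{equation}\label{eq:contract}
Q^G_S(v_S\mid x_{V\setminus S})=\sum_{v_{V\setminus S}}K_G(v\mid v_S,x_{V\setminus S}).
\end{equation}

\textbf{\textit{Sufficiency}}: Assume (b), and let $G$ be consistent with $F$. We have $\pa^H(E)\cap E=\emptyset$ for every $E$. So \eqref{eq:product} and \eqref{eq:contract} show that $Q^G_E=K_E$, that $Q^G_C$ is a marginal of $K_E$ for $C\subseteq E$, and that $Q^G_S$ is the numerical product of the $Q^G_{S\cap E}$, with inputs in $S$ evaluated at $v_S$.

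These facts supply everything that Steps 1--3 of the proof of Theorem~\ref{thm:main} use about $G$. Namely, $k_C$ ignores the inputs outside $\pa^H(E)$, this set is disjoint from $E$, and $Q^G_D$ is the product of the $k_C$ with $C\subseteq D$. Thus \eqref{eq:split} holds, and $F$ is connected to the high-level model $N'$ constructed there. Its split kernel is
\[
K_{N'}=\prod_D\prod_{C\subseteq D}k_C=\prod_E\prod_{C\subseteq E}k_C=\prod_EQ^G_E=K_G.
\]
By Proposition~\ref{prop:kernel}, $N'$ and $G$ are connected.

\textbf{\textit{Necessity}}: Both counterexamples send values along edges of the latent projection, in the following way. For a directed edge, choose a path with latent interior and copy the value along it. For a bidirected edge, choose a latent node feeding both ends, let it draw the value, and copy the value to both ends along a directed tree with latent interior. Each latent node has a separate coordinate for each edge used, so these routes do not interfere. Unused coordinates are constant, and unused parents are ignored.

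\emph{Case 1: the projection of $L$ is not a chain graph.} Take a partially directed cycle on $0,\dots,m-1$. Let $e_j$ be its edge from $j$ to $j+1$, numbered so that $e_0$ is directed. Put $Y_i=\mathbb F_3$ and $X_i=\mathbb F_3^2$, with $\tau_i$ the first coordinate.

Attach an independent uniform $z_j\in\mathbb F_3$ to each $e_j$. If $e_j$ is bidirected, $z_j$ is drawn by a latent node and sent to both ends. If $e_j$ is directed, node $j$ draws $z_j$ and stores it as its second coordinate, which is sent to $j+1$. The first coordinates are
\[
y_1=z_1+z_0,\qquad y_j=z_j-z_{j-1}\quad(j\neq1),
\]
with indices modulo $m$. Visible nodes off the cycle have independent uniform first coordinates. This defines $F$. Let $G$ be the model over $H$ with one-point latent sets in which each visible node ignores its parents and is uniform.

We check consistency. Interventions off the cycle affect no other visible node. If no cycle node is intervened on, the linear map $z\mapsto y$ is invertible: $y=0$ forces all $z_j$ to be equal and $2z_0=0$. So the $y_j$ are independent and uniform.

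Otherwise, the cycle nodes that are not intervened on form paths. List them path by path, in the direction of the cycle. For each listed $j$, the variable $z_j$ is still uniform and independent of the others. It has coefficient $1$ in $y_j$ and occurs in no earlier listed readout. So these readouts are again independent and uniform, whatever values were imposed. Hence $G$ is consistent with $F$.

Now consider the exchange state at node $0$, marking the second copy by primes. The only change to the equations is that $y_1=z_1+z'_0$ and $y'_1=z'_1+z_0$. Summing around the cycle gives
\[
\sum_jy_j=z_0+z'_0=\sum_jy'_j.
\]
These sums agree with probability $1$ under $\Sigma^F_0$, and with probability $\frac13$ under $\Sigma^G_0$. By Proposition~\ref{prop:sound}, applied in $\Stoch$, the models are not connected.

\emph{Case 2: the projection of $H$ has a directed edge inside a district.} Choose distinct nodes with $0\to r$ and $0\leftrightarrow1\leftrightarrow\cdots\leftrightarrow r$, where $r\geq1$. Put $Y_0=\mathbb F_3$, and $Y_i=\{\pm1\}$ for all other $i$. For $s,t\in\mathbb F_3$, let $h(s,t)\in\{-1,0,1\}$ be the integer congruent to $s-t$ modulo $3$. Then
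\[
h(t,t)=0,\qquad\sum_sh(s,t)=0.
\]
For $1\leq j\leq r$, send an independent uniform function $\xi_j:\mathbb F_3\to\{\pm1\}$ to the nodes $j-1$ and $j$. Send the value of node $0$ to node $r$, and call the received value $x_0$. Define $G$ by the mechanisms
\begin{align*}
p(v_0\mid\xi_1)&=\tfrac13\Big(1+\tfrac13\sum_th(v_0,t)\,\xi_1(t)\Big),\\
p(v_j\mid\xi_j,\xi_{j+1})&=\tfrac12\Big(1+\tfrac13v_j\sum_t\xi_j(t)\,\xi_{j+1}(t)\Big)\qquad(0<j<r),\\
p(v_r\mid\xi_r,x_0)&=\tfrac12\big(1+v_r\,\xi_r(x_0)\big).
\end{align*}
These are nonnegative and normalized. All other visible nodes are independent and uniform.

Expand the product and average over the $\xi_j$. A term that takes the second summand from some but not all factors is odd in some $\xi_j$, so it vanishes. Since $\mathbb E\,\xi_j(s)\xi_j(t)=\mathbf 1\{s=t\}$, we obtain
\[
K_G(v\mid x)=\frac{1+3^{-r}\,h(v_0,x_0)\,v_1\cdots v_r}{|Y_V|}.
\]
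Insert this in \eqref{eq:contract}. If $0\in S$, the second term vanishes because $x_0=v_0$. If $0\notin S$, it vanishes on summing over $v_0$. So every $Q^G_S$ is uniform.

Let $F$ be the model over $L$ with one-point latent sets and identity readouts in which each visible node ignores its parents and is uniform. Then $G$ is consistent with $F$, but $K_F\neq K_G$. By Proposition~\ref{prop:sound}, the models are not connected in $\Stoch$.
\end{proof}

\end{document}
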